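\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Uh}{U^{\mathrm{h}}}
\newcommand{\Ua}{U^{\mathrm{ai}}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rt}{\varnothing}

\title{A Generic Dichotomy for AI Recommendations to Privately Informed Humans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An artificial intelligence (AI) platform can compute near-optimal recommendations from a model that merely predicts a human's behavior, provided that the human sees nothing the platform does not. We determine when this remains true for a human with private information about the state. We consider a known finite system with positive transition probabilities, an infinite-horizon discounted reward that the platform does not observe, and a model that predicts the human's action and the next output with error $\varepsilon$ at every history. For every sensor and almost every transition kernel, exactly one of two cases occurs. In the first, the model yields an optimality gap $O(\varepsilon)$ for all humans and rewards. In the second, for almost every reward and all discount factors near one, there are two finite-state humans with identical observable behavior such that every strategy loses a constant per step with one of them. The case is determined by the stable part of a stochastic analogue of zero dynamics. We show how to decide the case for rational systems that satisfy a generic hyperbolicity condition, and we prove that the underlying identifiability question is undecidable without that condition.
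\end{abstract}

\begin{IEEEkeywords}
Cyber-Physical-Human Systems, Human-AI Interaction, Private Information, Zero Dynamics.
\end{IEEEkeywords}

\section{Introduction}

In many cyber-physical-human systems (CPHS), a human keeps the final decision because they notice things that the sensors miss. An operator hears a worn bearing, and a driver sees ice on the road. An AI platform advising such a human records which actions were taken, but not what prompted them. Two operators may order repairs equally often, although one does so when the machine is failing and the other when it is healthy. Thus, even a perfect predictor of behavior may not tell the platform whether its advice helps.

Adherence-aware models account for a human who follows advice only part of the time \cite{grand}. Dave, Bang, and Malikopoulos \cite{dave} treat a partially observed system and a human with a general internal state. Building on approximate information states \cite{ais}, they show that an approximate human model (AHM) that predicts actions with error $\varepsilon$ gives an optimality gap linear in $\varepsilon$. Their model is trained without reward data. The argument requires the human and the platform to have the same observations, so that an action carries no news about the state. This excludes a main reason for keeping a human in the loop.

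Private information has been studied in human-machine bandits \cite{bordt} and in offline reinforcement learning, through instruments \cite{fu} or invertibility conditions on the observations \cite{tennenholtz}. There, the dynamics or mean rewards are unknown, but rewards are observed. Lang et al.\ \cite{lang} characterize the ambiguity in returns learned from an evaluator with partial observations. Fijalkow et al.\ \cite{fijalkow} prove that it is undecidable whether one labeled Markov decision process can reproduce the output distributions of another. For linear systems, inputs that leave no trace are described by controlled invariant subspaces and zero dynamics \cite{basile,pasqualetti}, and hyperbolic zero dynamics permit stable noncausal inversion \cite{devasia}. We borrow this viewpoint. To our knowledge, it has not been determined when a behavioral model suffices for advising a privately informed human.

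In this letter, we answer that question for almost every finite system. Throughout, the system is known and has positive transition probabilities, the horizon is infinite, rewards are unobserved, and the AHM predicts the next output together with the action. Our contributions are (1) for systems that we call hyperbolic, a finite set of linear equations whose solvability gives an $O(\varepsilon)$ gap for every informed human (Theorem~\ref{thm:upper}) and whose unsolvability makes even an exact model insufficient (Theorem~\ref{thm:lower}); (2) a proof that almost every system is hyperbolic and obeys a dichotomy between the $O(\varepsilon)$ gap and a constant loss per step (Theorem~\ref{thm:dichotomy}); (3) for positive sensors, the exact rank at which the favorable case becomes generic, and a proof that it holds for slow systems even with a binary sensor whose rows are distinct (Theorem~\ref{thm:sensor}); and (4) a decision procedure for rational hyperbolic systems, with undecidability in general (Theorem~\ref{thm:decide}). The positive results allow any private observations of the past and present states. The negative results use humans who see the current state.

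Section~\ref{sec:problem} states the problem. Section~\ref{sec:framework} develops the theory, Section~\ref{sec:example} brackets the transition in a three-state machine, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

The system has finite sets $\mathcal X$, $\mathcal U$, and $\mathcal Y$ of states, actions, and outputs, with $n=|\mathcal X|\ge2$ and $m=|\mathcal U|\ge2$. At each $t=0,1,\dots$, the output $Y_t$ is drawn from the sensor $O(\cdot\,|\,X_t)$. The platform recommends $\Ua_t\in\mathcal U$, the human implements $\Uh_t\in\mathcal U$, and $X_{t+1}$ is drawn from row $X_t$ of the stochastic matrix $P_{\Uh_t}$. State transitions and outputs use fresh randomness, and each output is possible in some state. We call $P=(P_u)_{u\in\mathcal U}$ the \emph{kernel}. A recommendation strategy $\boldsymbol g$ selects $\Ua_t$, possibly at random, from the history $H_t=(Y_{0:t},\Uh_{0:t-1},\Ua_{0:t-1})$.

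An \emph{informed human} draws $\Uh_t$ from an arbitrary conditional distribution given $(X_{0:t},H_t,\Ua_t)$. This covers any private sensor, memory, or objective. The human is \emph{finite-state} if
\begin{align*}
\Uh_t&=g^{\mathrm h}(S_t,\Ua_t),\\
S_{t+1}&=f^{\mathrm h}(S_t,\Ua_t,X_{t+1},Y_{t+1},\Xi_t),
\end{align*}
where $S_t$ takes finitely many values, the noise $\Xi_t$ is i.i.d., and $S_0$ is drawn given $(X_0,Y_0)$. This is the human of \cite{dave} with access to the state. Random choices of action are included, since $S_t$ can store a response to each recommendation.

For a reward $r:\mathcal X\times\mathcal U\to[0,1]$ and $\gamma\in(0,1)$, let
\begin{equation}
J(\boldsymbol g)=\mathsf E^{\boldsymbol g}\Big[\sum_{t\ge0}\gamma^t\,r(X_t,\Uh_t)\Big].
\end{equation}
The \emph{optimality gap} of $\boldsymbol g$ is $\sup_{\boldsymbol g'}J(\boldsymbol g')-J(\boldsymbol g)$, with the human held fixed. We use an infinite horizon because later outputs will serve as evidence about earlier decisions.

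\begin{definition}\label{def:ahm}
An \emph{$\varepsilon$-AHM} consists of a model state with $\hat S_0=\hat\sigma(Y_0)$ and $\hat S_{t+1}=\hat\psi(\hat S_t,\Ua_t,\Uh_t,Y_{t+1})$, and a predictor $\hat\mu$, such that
\begin{equation}\label{eq:ahm}
\delta^{\mathrm{TV}}\big(\mathsf P(\Uh_t,Y_{t+1}\,|\,h_t,a),\,\hat\mu(\cdot\,|\,\hat s_t,a)\big)\le\varepsilon
\end{equation}
for every recommendation $a$ and every history $h_t$ that is possible under some strategy. Here $\delta^{\mathrm{TV}}$ is total variation distance. Without loss of generality, $\hat S_t$ records $Y_t$.
\end{definition}

For the humans of \cite{dave}, the AHM defined there and the belief on the system state together satisfy \eqref{eq:ahm}, by \cite[Lemma 6]{dave}. For an informed human, that belief no longer predicts the output, so we assign this task to the model.

\begin{problem}\label{prob}
Given $(P,O,r,\gamma)$, determine whether every $\varepsilon$-AHM of every informed human can be turned into a strategy with optimality gap $O(\varepsilon)$, and construct that strategy.
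\end{problem}

The following assumptions hold throughout.

\begin{assumption}\label{as:pos}
Every entry of every $P_u$ is positive.
\end{assumption}

Assumption~\ref{as:pos} holds for almost every kernel. The sensor is unrestricted and may, for example, display one coordinate of the state.

\begin{assumption}\label{as:obs}
The platform knows $(P,O,r,\gamma)$ and observes only $H_t$.
\end{assumption}

In \cite{dave}, realized rewards are visible, but they enter neither the history nor the AHM. If rewards are logged, they can be predicted directly and \cite{ais} applies. Our question is whether behavior alone is enough.

\section{Recommendation Framework}\label{sec:framework}

In Subsection~\ref{sub:flows}, we describe the differences between humans that leave no trace. Subsections~\ref{sub:upper} and~\ref{sub:lower} solve Problem~\ref{prob} for hyperbolic systems. Subsection~\ref{sub:generic} proves the dichotomy, and Subsection~\ref{sub:decide} addresses its computation.

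\subsection{Differences that leave no trace}\label{sub:flows}

Vectors in $\mathbb R^{\mathcal X}$ are rows, except for rewards, potentials, and the all-ones vector $\one$. We write $\|\cdot\|$ for the $\ell_1$ norm, and read $|\cdot|$ and inequalities entrywise. Let $\mathcal X_y=\{x:O(y|x)>0\}$, let $e_y$ be its indicator vector, and let $E_y$ be the space of vectors supported on it. Set $O_y=\operatorname{diag}(O(y|\cdot))$ and $M_{uy}=P_uO_y$, and let $\kappa$ be the smallest positive entry of the matrices $M_{uy}$. For every $b\ge0$,
\begin{equation}\label{eq:pos}
bM_{uy}\ge\kappa\|b\|\,e_y,\qquad \sum_y\|bM_{uy}\|=\|b\|.
\end{equation}
We index action-output sequences by words $w\in(\mathcal U\times\mathcal Y)^*$. The length of $w$ is $|w|$, and its last output is $y(w)$.

\begin{definition}
A \emph{flow} of type $y$ is a family $d_w,d_{wu}\in E_{y(w)}$, where $y(\rt)=y$, such that
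\begin{equation}\label{eq:flow}
\sum_ud_{wu}=d_w,\qquad d_{wuy'}=d_{wu}M_{uy'}.
\end{equation}
Its \emph{root} is $d_\rt$. A flow of \emph{depth} $L$ stops at the words of length $L$; other flows are infinite. A \emph{subflow} is a nonnegative family that satisfies \eqref{eq:flow} with $\le$ in both places.
\end{definition}

Nonnegative flows are a version of the sequence form of a strategy \cite{stengel}. Fix a deterministic strategy and a history ending in $y$. An informed human then generates a flow $b$ in which $b_w(x)$ is the probability of observing $w$ next and arriving at $x$, and $b_{wu}(x)$ also requires the following action to be $u$. Conversely, a nonnegative flow is generated from its root by the human who plays $u$ with probability $b_{wu}(x)/b_w(x)$. By \eqref{eq:pos},
\begin{equation}\label{eq:interior}
b_w\ge\kappa\|b_w\|\,e_{y(w)}\quad\text{for all }w\ne\rt.
\end{equation}
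The platform sees only the masses $b_w\one$.

\begin{definition}
A flow $d$ is \emph{silent} if $d_w\one=0$ for all $w$. For $\theta>0$, a \emph{$\theta$-envelope} of $d$ is a nonnegative flow $b$ of the same type with $|d_{wu}|\le\theta^{|w|}b_{wu}$ for all $w,u$. We denote by $\N_y(\theta)$ the set of roots of infinite silent flows of type $y$ that have a $\theta$-envelope. A silent flow is \emph{decaying} if it has a $\theta$-envelope for some $\theta<1$. It is an \emph{impulse} if it has a $1$-envelope and its root is zero.
\end{definition}

If $b$ is a $1$-envelope of a silent flow $d$, then $b+d$ and $b-d$ describe two humans who look the same. The envelope expresses the requirement that probabilities remain nonnegative.

\begin{lemma}\label{lem:basic}
a) Every subflow is dominated by a nonnegative flow with the same root.

b) A silent flow has a $\theta$-envelope if and only if each of its subtrees at depth one does. In that case, $d_w\in\N_{y(w)}(\theta)$ for all $w$.

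c) The set $\N_y(\theta)$ is a subspace, nondecreasing in $\theta$. For each $\theta$, there is a constant $A$ such that every $v\in\N_y(\theta)$ is the root of a silent flow with a $\theta$-envelope rooted at $A\|v\|e_y$.
\end{lemma}

\begin{proof}
a) Proceed down the tree and assign all surplus to one fixed action.

b) An envelope restricts to each subtree after rescaling. Conversely, rescale the envelopes of the subtrees by $\theta^{-1}$, and let each $b_u$ be a large multiple of $e_y$. By \eqref{eq:pos}, this gives a subflow, and a) applies.

c) If $b^i$ is a $\theta$-envelope of $d^i$, then $\sum_i|c_i|b^i$ is one of $\sum_ic_id^i$. Apply this to a basis, and enlarge the root using a).
\end{proof}

We write $\N_y=\N_y(1)$ and define
\begin{equation}
\Z_{yu}=\{z\in E_y:\ zM_{uy'}\in\N_{y'}\text{ for all }y'\}.
\end{equation}
These are the changes in the states at which $u$ is played whose effects can be concealed forever.

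\begin{definition}\label{def:hyp}
The system is \emph{transparent} if the sum $\sum_u\Z_{yu}$ is direct for every $y$. It is \emph{hyperbolic} if there is $\lambda>1$ such that $\N_y(\lambda^{-2})=\N_y(\lambda^2)$ for every $y$.
\end{definition}

For a hyperbolic system, we fix such a $\lambda$. Hyperbolicity says that the least growth rate needed to conceal a vector is never exactly one. Transparency has the following meaning.

\begin{lemma}\label{lem:transparent}
The following are equivalent: (1) the system is transparent; (2) every impulse is zero; (3) two informed humans who induce the same law of histories, under a common initial distribution and deterministic strategy, induce the same law of $(H_t,X_t,\Uh_t)$ for every $t$. If these fail, some impulse has $(d_u)_u\ne0$.
\end{lemma}

\begin{proof}
An impulse satisfies $d_{wu}\in\Z_{y(w)u}$ by Lemma~\ref{lem:basic}b). Under (1), $d_w=0$ therefore forces every $d_{wu}$ to vanish, and (2) follows by induction. If (1) fails, choose $d_u\in\Z_{yu}$, not all zero, with sum zero. Continue each $d_uM_{uy'}$ by a silent flow with a $1$-envelope. By Lemma~\ref{lem:basic}b), the result is an impulse.

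For two humans as in (3) and each value of $Y_0$, the difference of their flows is an impulse, with the sum as its envelope. Hence (2) implies (3). Conversely, let $d\neq0$ be an impulse of type $y$. After any fixed action at time $0$, the output $Y_1=y$ is possible, and the conditional law of $X_1$ is positive on $\mathcal X_y$. After scaling $d$, it has a $1$-envelope $b$ rooted at this law. The humans who follow $b\pm d$ from there, and agree elsewhere, violate (3).
\end{proof}

A particular reward may be insensitive to what is concealed. To express this, we use potential-based shaping \cite{ng}. Let $r_u=r(\cdot,u)$. For vectors $\phi=(\phi_y)_y$, set
\[
r^\phi_{yu}=r_u+\gamma\sum_{y'}M_{uy'}\phi_{y'}-\phi_y .
\]
Consider the following linear equations in $\phi$:
\begin{equation}\label{eq:phi}
z\,r^\phi_{yu}=0\quad\text{for all }y,\ u,\text{ and }z\in\Z_{yu}.
\end{equation}
For a decaying flow $d$, let $F_\gamma(d)=\sum_{w,u}\gamma^{|w|}d_{wu}r_u$. This series converges absolutely and uniformly for $\gamma\in[0,1]$.

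\begin{lemma}\label{lem:phi}
For a hyperbolic system, \eqref{eq:phi} is solvable if and only if $F_\gamma(d)=0$ for every decaying impulse $d$. In that case, it has a solution bounded by a constant that depends only on the system. In particular, \eqref{eq:phi} is solvable for all $r$ and $\gamma$ if the system is also transparent.
\end{lemma}

\begin{proof}
If $\phi$ solves \eqref{eq:phi}, then $d_{wu}r^\phi_{y(w)u}=0$ along any decaying impulse. The series $F_\gamma(d)$ then telescopes to $d_\rt\phi_y=0$.

Conversely, suppose that $F_\gamma$ vanishes on decaying impulses. By hyperbolicity, each $v\in\N_y$ is the root of a decaying flow $d$. Two such flows differ by a decaying impulse, so $v\mapsto F_\gamma(d)$ is a well-defined linear functional. By Lemma~\ref{lem:basic}c), its norm is at most $An/(1-\lambda^{-2})$. Extend it to a vector $\phi_y$ with the same bound on its entries. For $z\in\Z_{yu}$, assign $z$ to action $u$ and zero to the others, and continue by decaying flows. This gives a decaying flow with root $z$. Hence $z\phi_y=zr_u+\gamma\sum_{y'}zM_{uy'}\phi_{y'}$, which is \eqref{eq:phi}. The last claim follows from Lemma~\ref{lem:transparent}.
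\end{proof}

\subsection{Recommendations from an approximate human model}\label{sub:upper}

Our main estimate states that approximate predictions determine the belief modulo $\N_y$, with an error that is linear in $\varepsilon$ and does not accumulate over time.

Let $\Pi_y$ be the orthogonal projection of $E_y$ with kernel $\N_y$. Since vectors in $\N_y$ sum to zero, $v\Pi_y\one=v\one$. Consider nonnegative flows $b,b'$ of the same type and depth $L$, with nonzero roots. Call $w$ \emph{live} if $b_w\ne0$ and $b'_w\ne0$. For live $w$, define
\[
v_w=\Big(\frac{b'_w}{\|b'_w\|}-\frac{b_w}{\|b_w\|}\Big)\Pi_{y(w)},\qquad p_w(u,y)=\frac{\|b_{wuy}\|}{\|b_w\|},
\]
and define $p'_w$ likewise. For all other $w$, set $v_w=0$. The flows are \emph{$\varepsilon$-close} if $\|p_w-p'_w\|\le\varepsilon$ for every live $w$ with $|w|<L$.

For such a word, let $\zeta_u=b'_{wu}/\|b'_w\|-b_{wu}/\|b_w\|$. Then
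\begin{equation}\label{eq:onestep}
\begin{gathered}
\Big(\sum_u\zeta_u\Big)\Pi_{y(w)}=v_w,\\
\sum_{u,y}\big\|\zeta_uM_{uy}\Pi_y-p_w(u,y)\,v_{wuy}\big\|\le C_0\varepsilon,
\end{gathered}
\end{equation}
where $C_0$ bounds the norms of the projections. To see this, abbreviate $p=p_w(u,y)$ and $p'=p'_w(u,y)$. If $wuy$ is live, with normalized vectors $\beta,\beta'$, then $\zeta_uM_{uy}=p(\beta'-\beta)+(p'-p)\beta'$. Otherwise $pp'=0$, and $\|\zeta_uM_{uy}\|=|p'-p|$.

\begin{lemma}\label{lem:stability}
For a hyperbolic system, there is a constant $C$ such that, for all $\varepsilon\geq 0$ and $L$, any two $\varepsilon$-close flows of depth $L$ satisfy
\begin{equation}\label{eq:stability}
\|v_\rt\|\le C\big(\varepsilon+\lambda^{-L}\max_w\|v_w\|\big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that no constant works. We construct a vector in $\N_y(\lambda^2)\setminus\N_y$, contradicting hyperbolicity.

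\emph{1) Rescaling.} Take a sequence of instances in which the ratio of $\|v_\rt\|$ to the bracket in \eqref{eq:stability} tends to infinity. In each, put $\omega_t=\varepsilon+\lambda^{t-L}\max_w\|v_w\|$, and choose $w_0$ maximizing $\|v_w\|/\omega_{|w|}$. This maximum tends to infinity, so $\varepsilon/\|v_{w_0}\|\to0$ and $L-|w_0|\to\infty$. Since $\omega_{t+j}\le\lambda^j\omega_t$, we also have $\|v_{w_0w}\|\le\lambda^{|w|}\|v_{w_0}\|$.

Consider the normalized subtree $b_{w_0w}/\|b_{w_0}\|$ and the vectors
\[
\frac{\|b_{w_0w}\|}{\|b_{w_0}\|}\cdot\frac{v_{w_0w}}{\|v_{w_0}\|}.
\]
Along a subsequence, the type at $w_0$ is constant, and both families converge at every node. Denote the limits by $b$ and $q_w$. Then $b$ is an infinite nonnegative flow, and
\[
\|q_\rt\|=1,\qquad q_w\one=0,\qquad\|q_w\|\le\lambda^{|w|}\|b_w\|.
\]
The error in \eqref{eq:onestep} vanishes in this limit. Thus, $(q_w,(q_{wuy})_{u,y})$ lies in the image of the linear map
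\[
(z_u)_u\in E_{y(w)}^{\,m}\ \mapsto\ \Big(\big(\textstyle\sum_uz_u\big)\Pi_{y(w)},\ (z_uM_{uy}\Pi_y)_{u,y}\Big).
\]
There is one such map for each output. Fixing linear right inverses on their images, we obtain preimages $(z_{wu})_u$ with
\begin{equation}\label{eq:zbound}
\|z_{wu}\|\le C_1\lambda^{|w|}\|b_w\|.
\end{equation}

\emph{2) Completion to a silent flow.} Define the defects
\[
\nu_{wuy}=z_{wu}M_{uy}-\sum_{u'}z_{wuyu'}.
\]
Both terms project to $q_{wuy}$, so $\nu_{wuy}\in\N_y$. By \eqref{eq:zbound}, $\|\nu_{wuy}\|\le C_2\lambda^{|w|}\|b_w\|$. For each nonempty word $s$, Lemma~\ref{lem:basic}c) gives a silent flow $d^s$ with root $\nu_s$ and a $1$-envelope $b^s$ with root $A\|\nu_s\|e_{y(s)}$. Set
\[
d_{wu}=z_{wu}+\sum_{w=ss',\,s\ne\rt}d^s_{s'u},\qquad d_w=\sum_ud_{wu}.
\]
The term that begins at $wuy$ supplies exactly the defect there, so $d$ is a flow. It is silent because $\sum_uz_{wu}\one=q_w\one=0$. Its root projects to $q_\rt\ne0$.

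\emph{3) An envelope.} We divert a fixed fraction of $b$ at every step to cover the defects. Let
\[
\tilde b_{wu}=\lambda^{-|w|}\Big(\lambda^{-1}b_{wu}+\frac{1-\lambda^{-1}}{m}\,b_w\Big),
\]
so that $\sum_u\tilde b_{wu}=\lambda^{-|w|}b_w$. With $c=\kappa(1-\lambda^{-1})/m$, \eqref{eq:pos} and \eqref{eq:interior} give
\begin{align}
\tilde b_{wu}M_{uy}&\ge\sum_{u'}\tilde b_{wuyu'}+c\lambda^{-|w|}\|b_w\|e_y,\label{eq:surplus}\\
\tilde b_{wu}&\ge c\lambda^{-|w|}\|b_w\|e_{y(w)}\qquad(w\ne\rt).\label{eq:floor}
\end{align}
Choose $D$ with $Dc\ge\max(C_1,AC_2)$, and put
\[
B_{wu}=D\tilde b_{wu}+\sum_{w=ss',\,s\ne\rt}\lambda^{-2|s|}b^s_{s'u},\qquad B_w=\sum_uB_{wu}.
\]
The new term at $wuy$ has root at most $AC_2\lambda^{-|w|}\|b_w\|e_y$. Hence $B$ is a subflow by \eqref{eq:surplus}. By \eqref{eq:zbound} and \eqref{eq:floor}, $|d_{wu}|\le\lambda^{2|w|}B_{wu}$ for all $w\ne\rt$. Lemma~\ref{lem:basic}a) and b) now give a $\lambda^2$-envelope of $d$, which is the required contradiction.
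\end{proof}

We can now construct the strategy. Suppose that \eqref{eq:phi} is solvable, and take a solution $\phi$ of least supremum norm. Fix a lookahead $\ell\ge1$. Given a model state $\hat s$ with recorded output $y$ and a recommendation $a$, let $\hat\mu_w$ be the model's prediction after it reads $w$ from $\hat s$, with $a$ recommended throughout. Find a nonnegative flow $b$ of type $y$ and depth $\ell+1$ with $b_\rt\one=1$ and
\begin{equation}\label{eq:lp}
\sum_{u,y'}\big|b_{wuy'}\one-\hat\mu_w(u,y')\,b_w\one\big|\le2\varepsilon\,b_w\one,\quad|w|\le\ell.
\end{equation}
This is a linear feasibility problem. Set $\hat r(\hat s,a)=\sum_ub_ur^\phi_{yu}$, or zero if there is no solution. Let $\hat V$ be the bounded solution of the dynamic program
\begin{align*}
\hat Q(\hat s,a)&=\hat r(\hat s,a)+\gamma\sum_{u,y'}\hat\mu(u,y'|\hat s,a)\,\hat V\big(\hat\psi(\hat s,a,u,y')\big),\\
\hat V(\hat s)&=\max_a\hat Q(\hat s,a),
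\end{align*}
and let $\hat{\boldsymbol g}$ recommend a maximizer at $\hat S_t$.

\begin{theorem}\label{thm:upper}
Let the system be hyperbolic and let \eqref{eq:phi} be solvable. For every initial distribution, informed human, and $\varepsilon$-AHM of that human, the optimality gap of $\hat{\boldsymbol g}$ is at most
\begin{equation}\label{eq:gap}
\frac{2}{1-\gamma}\Big(C(\varepsilon+\lambda^{-\ell})+\gamma\varepsilon\operatorname{sp}(\hat V)\Big),
\end{equation}
where $\operatorname{sp}(\hat V)=\sup\hat V-\inf\hat V\le C/(1-\gamma)$. The constant $C$ depends only on the system.
\end{theorem}

\begin{proof}
We let $C$ change from line to line. Lemma~\ref{lem:phi} bounds $r^\phi$, and hence $\hat r$, by $C$. This proves the bound on $\operatorname{sp}(\hat V)$.

Fix a possible history $h_t$ ending in $y$ and a recommendation $a$. Let $b'$ be the true conditional flow when $a$ is repeated. By \eqref{eq:ahm}, it satisfies \eqref{eq:lp}. Thus, the flow $b$ chosen for $(\hat s_t,a)$ exists and is $4\varepsilon$-close to $b'$. Applying Lemma~\ref{lem:stability} to each live subtree at depth one, and then \eqref{eq:onestep}, gives
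\[
\sum_{u,y'}\|(b'_u-b_u)M_{uy'}\Pi_{y'}\|\le C(\varepsilon+\lambda^{-\ell}).
\]
The linear map $z\mapsto(zM_{uy'}\Pi_{y'})_{y'}$ on $E_y$ has kernel $\Z_{yu}$. Therefore, $b'_u-b_u$ is within $C(\varepsilon+\lambda^{-\ell})$ of $\Z_{yu}$. Write $R^\phi_t=r^\phi_{Y_t\Uh_t}(X_t)$. By \eqref{eq:phi},
\begin{equation}\label{eq:reward}
\big|\mathsf E[R^\phi_t\,|\,h_t,a]-\hat r(\hat s_t,a)\big|\le C(\varepsilon+\lambda^{-\ell}).
\end{equation}

We finish with the approximate information state argument \cite{ais}. For every strategy, telescoping shows that
\begin{multline*}
J(\boldsymbol g)-\mathsf E\big[\phi_{Y_0}(X_0)+\hat V(\hat S_0)\big]\\
=\sum_t\gamma^t\,\mathsf E^{\boldsymbol g}\big[R^\phi_t+\gamma\hat V(\hat S_{t+1})-\hat V(\hat S_t)\big].
\end{multline*}
By \eqref{eq:ahm} and \eqref{eq:reward}, each expectation on the right is within $C(\varepsilon+\lambda^{-\ell})+\gamma\varepsilon\operatorname{sp}(\hat V)$ of $\mathsf E^{\boldsymbol g}[\hat Q(\hat S_t,\Ua_t)-\hat V(\hat S_t)]$. The latter is nonpositive for every $\boldsymbol g$ and zero for $\hat{\boldsymbol g}$. The expectation on the left does not depend on $\boldsymbol g$, and \eqref{eq:gap} follows.
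\end{proof}

\begin{remark}
For $0<\varepsilon<1$ and $\ell=\lceil\log_\lambda(1/\varepsilon)\rceil$, the gap is $O(\varepsilon/(1-\gamma)^2)$. This is the order obtained in \cite[Theorem 2]{dave} without private information. For a fixed system, \eqref{eq:lp} then has size polynomial in $1/\varepsilon$. The construction uses nothing about the human's private sensor or number of internal states.
\end{remark}

\subsection{Failure of exact human models}\label{sub:lower}

An impulse is an infinite object, and following it may require unbounded memory. We show next that a finite-state human can produce a close substitute, repeat it indefinitely, and leave exactly no trace. The construction uses state-dependent randomization to split a distribution into prescribed parts, as in \cite{aumann}.

\begin{theorem}\label{thm:lower}
Let the system be hyperbolic. Let $d$ be a decaying impulse with $|F_\gamma(d)|$ bounded away from zero for $\gamma$ in a set $\Gamma\subset(0,1)$. There are two finite-state humans and constants $c>0$ and $L$ such that, for every initial distribution:

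a) the law of $(Y_t,\Uh_t)_{t\ge0}$ is the same for both humans and all strategies, so the humans share a $0$-AHM;

b) for each $\gamma\in\Gamma$, every strategy has optimality gap at least $c\gamma^L/(1-\gamma)$ with one of the two humans.

In particular, if \eqref{eq:phi} is unsolvable, the gap cannot be made to vanish even with an exact model.
\end{theorem}

\begin{proof}
\emph{1) Templates.} We choose finitely many pairs $(b^i,d^i)$, in which $d^i$ is silent and $b^i$ is a $\theta$-envelope for a common $\theta<1$. There are three kinds. The template $*$ is a positive multiple of the given impulse, of type $y_*$, with $b^*_\rt=e_{y_*}$. For each $y$, the \emph{basis} templates have $b^i_\rt=e_y$ and roots $d^i_\rt$ forming a basis of $\N_y$. For each $y$ and $x\in\mathcal X_y$, an \emph{idle} template has $d^i=0$ and $b^i_\rt$ equal to the unit mass at $x$. All of these exist by hyperbolicity and Lemma~\ref{lem:basic}.

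For $|w|=L$, expand $d^i_w=\sum_jc^i_{wj}d^j_\rt$ in the basis templates of type $y(w)$. Then $\sum_j|c^i_{wj}|\le C\theta^L\|b^i_w\|$, with $C$ independent of $L$. Take $L$ so large that $Cn\theta^L\le\kappa/2$. By \eqref{eq:interior}, we can write
\[
b^i_w=\sum_j\pi^i_{wj}b^j_\rt,\qquad\pi^i_{wj}\ge0,
\]
over all templates of type $y(w)$, as follows. Basis templates receive $\pi^i_{wj}=|c^i_{wj}|$. If $y(w)=y_*$, the template $*$ receives $\kappa\|b^i_w\|/2$. Idle templates receive the remainder. For $s=\pm1$, it follows that
\begin{equation}\label{eq:split}
b^i_w+s\,d^i_w=\sum_j\pi^i_{wj}\big(b^j_\rt+s_j\,d^j_\rt\big),
\end{equation}
where $s_j=s\operatorname{sgn}(c^i_{wj})$ for basis templates. The other signs are arbitrary because their roots $d^j_\rt$ vanish. Every term is nonnegative.

\emph{2) The humans.} Time is divided into blocks of length $L$. The human remembers a template $i$, a sign $s$, and the word $w$ observed in the current block. In state $x$, they play $u$ with probability
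\[
(b^i_{wu}+s\,d^i_{wu})(x)\,/\,(b^i_w+s\,d^i_w)(x).
\]
At the end of a block, they draw the next template $j$ with probability proportional to the entry at the current state of the $j$th term in \eqref{eq:split}. A basis template takes the sign $s_j$, and an idle template takes $+1$. Choices in situations of probability zero are arbitrary. At time $0$, they enter the idle template of $(Y_0,X_0)$.

Fix a surjective map $\chi:\mathcal U\to\{-1,1\}$. When the template $*$ is drawn and the next recommendation is $a$, the first human takes the sign $\chi(a)$ and the second takes $-\chi(a)$. This is their only difference. Both are finite-state.

\emph{3) Observable behavior.} Fix a deterministic strategy. By induction using \eqref{eq:flow} and \eqref{eq:split}, the joint probability of a history, the memory $(i,s,w)$, and the current state has the form $\alpha_{is}(b^i_w+s\,d^i_w)$. The weights $\alpha_{is}$ are fixed during a block. Put $\bar\alpha_i=\sum_s\alpha_{is}$ and $\tilde\alpha_i=\sum_ss\,\alpha_{is}$. After a block with word $w$, the new weights satisfy
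\begin{align*}
\bar\alpha'_j&=\textstyle\sum_i\bar\alpha_i\pi^i_{wj}&&\text{for all }j,\\
\tilde\alpha'_j&=\textstyle\sum_i\tilde\alpha_ic^i_{wj}&&\text{for basis templates }j,\\
\tilde\alpha'_*&=\pm\chi(a)\,\bar\alpha'_*.
\end{align*}
The weights $\bar\alpha$ depend on neither the human nor the recommendations. By silence, the history has probability $\sum_i\bar\alpha_i\|b^i_w\|$. This proves a), since randomized strategies are mixtures of deterministic ones.

\emph{4) Rewards.} The same recursion shows that the two humans have values $J_0\pm\Delta(\boldsymbol g)$. Here, $J_0$ comes from the terms $\bar\alpha_ib^i$ and does not depend on $\boldsymbol g$. A unit of signed weight on template $i$ contributes a total $G_i$, where
\[
G_i=\sum_{|w|<L,\,u}\gamma^{|w|}d^i_{wu}r_u+\gamma^L\sum_{|w|=L}\sum_jc^i_{wj}G_j .
\]
The first sum is at most $n/(1-\theta)$ in absolute value, and $\sum_{w,j}|c^i_{wj}|\le Cn\theta^L\le1/2$. Hence $|G_i|\le2n/(1-\theta)$ and $G_*=F_\gamma(d^*)+O(\theta^L)$, uniformly in $\gamma$. For large $L$, we therefore have $|G_*|\ge f>0$ on $\Gamma$.

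If $\boldsymbol g$ always recommends $a$, then
\[
\Delta(\boldsymbol g)=\chi(a)\,G_*\,\frac\kappa2\sum_{l\ge1}\gamma^{lL}\,\mathsf P(Y_{lL}=y_*).
\]
Each probability is at least $\kappa$, and both signs of $\chi(a)$ are available. Thus, the optimal value with each human is at least $J_0+f\kappa^2\gamma^L/(2L(1-\gamma))$. Every strategy earns at most $J_0$ with one of them, which proves b). The last claim follows from Lemma~\ref{lem:phi} with $\Gamma=\{\gamma\}$.
\end{proof}

\begin{remark}
These humans appear to ignore the platform entirely. Nevertheless, the advice changes their reward, in opposite directions. No amount of behavioral data or randomization of the advice reveals the direction.
\end{remark}

\subsection{A dichotomy for almost every system}\label{sub:generic}

We now show that Theorems~\ref{thm:upper} and~\ref{thm:lower} cover almost every system. Fix the sensor. Let $\bar P$ be the kernel with all entries $1/n$, and set $P^\tau=\tau P+(1-\tau)\bar P$ for $0<\tau<1$. Adding noise in this way makes concealment strictly easier.

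\begin{lemma}\label{lem:noise}
Let $\tau'=\tau+(1-\tau)/n$. If $d$ is silent for $P$ and has a $\theta$-envelope, then $(\tau^{|w|}d_w,\tau^{|w|}d_{wu})$ is a silent flow for $P^\tau$ and has a $(\theta\tau/\tau')$-envelope.
\end{lemma}

\begin{proof}
Silence gives $d_{wu}\one=\sum_yd_{wuy}\one=0$, so $d_{wu}P^\tau_u=\tau d_{wu}P_u$. This proves the first claim. Since $P^\tau_u\ge\tau'P_u$, multiplying the envelope at depth $t$ by $(\tau')^t$ gives a subflow for $P^\tau$. Apply Lemma~\ref{lem:basic}a).
\end{proof}

\begin{theorem}\label{thm:dichotomy}
For every sensor and Lebesgue-almost every kernel, the system is hyperbolic, and exactly one of the following holds.

1) The system is transparent. The bound \eqref{eq:gap} holds for every reward, discount factor, informed human, and $\varepsilon$-AHM.

2) The system is not transparent. For every reward outside one hyperplane, there are $c>0$, $\gamma_0<1$, and two finite-state humans with a common $0$-AHM such that, for all $\gamma\in[\gamma_0,1)$, every strategy has optimality gap at least $c/(1-\gamma)$ with one of them.
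\end{theorem}

\begin{proof}
Let $D^-(P)$ and $D^+(P)$ be the limits of $\sum_y\dim\N_y(\theta)$ as $\theta\uparrow1$ and $\theta\downarrow1$. The system is hyperbolic exactly when they agree. Since $\tau/\tau'<1$, Lemma~\ref{lem:noise} gives $D^+(P)\le D^-(P^\tau)$. Thus, as we move toward $\bar P$ along a ray, the dimension increases at every nonhyperbolic kernel. Each ray contains at most $n|\mathcal Y|$ such kernels.

Call a kernel \emph{persistent} if it has a decaying impulse whose totals $\sum_wd_{wu}$, $u\in\mathcal U$, are not all zero. If $P$ is not transparent, take an impulse with $(d_u)_u\ne0$. By Lemma~\ref{lem:noise}, $P^\tau$ has a decaying impulse with totals $\sum_w\tau^{|w|}d_{wu}$. This vector-valued power series converges for $|\tau|<1$ and is nonzero at $0$. Hence $P^\tau$ is persistent for all but countably many $\tau$. The nontransparent kernels on a ray, except possibly the outermost one, are covered by countably many such segments. Therefore, only countably many kernels on each ray are neither transparent nor persistent.

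The exceptional sets are Borel. Indeed, fix $y$, $\theta$, and $j$. The kernels that admit $j$ silent flows with orthonormal roots and $\theta$-envelopes of root mass at most a given integer form a relatively closed set, by a diagonal subsequence argument. Hence $\dim\N_y(\theta)$ is Borel. The same argument applies to impulses with $\sum_u\|d_u\|=1$. It also applies, for rational $\theta<1$, to impulses with $\theta$-envelopes and totals of norm one, since those totals converge uniformly. Integration in polar coordinates about $\bar P$ now shows that almost every kernel is hyperbolic and either transparent or persistent.

In the transparent case, Lemma~\ref{lem:phi} and Theorem~\ref{thm:upper} give 1). In the persistent case, the system is not transparent, and $F_1(d)$ is a nonzero linear function of $r$. Outside its kernel, $|F_\gamma(d)|$ is bounded away from zero for $\gamma$ near one. Theorem~\ref{thm:lower} gives 2).
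\end{proof}

A sensor of rank $n$, together with invertible $P_u$, makes the system transparent by direct inversion. The next result shows how far this condition is from necessary. We regard $O$ as an $n\times|\mathcal Y|$ matrix.

\begin{theorem}\label{thm:sensor}
Let the sensor have positive entries and rank $k$.

a) If $m(n-k)<n$, almost every kernel is transparent.

b) If $m(n-k)\ge n$, a nonempty open set of kernels is hyperbolic and not transparent.

c) Whatever the rank, if the rows of $O$ are distinct, every positive kernel with all $P_u$ sufficiently close to the identity is hyperbolic and transparent.
\end{theorem}

\begin{proof}
Let $E^0$ be the $(n-1)$-dimensional space of vectors with sum zero, and let $\mathcal K_u=\{z:zP_uO=0\}\subseteq E^0$. Then $\Z_{yu}\subseteq\mathcal K_u$, with equality if all $\N_{y'}$ equal $E^0$. If $P_u$ is invertible, then $\dim\mathcal K_u=n-k$. The restriction of $P_u$ to $E^0$ can be any sufficiently small linear map. Hence the $\mathcal K_u$ can be any subspaces of $E^0$ of this dimension.

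a) The $\mathcal K_u$ can be chosen independent. Independence is a maximal rank condition on a matrix rational in $P$, so it holds almost everywhere.

b) Choose invertible $P_u$ with $\sum_u\mathcal K_u=E^0$. On a small neighborhood of this kernel, $\kappa$ is bounded below, and every $v\in E^0$ splits as $\sum_uz_u$ with $z_u\in\mathcal K_u$ and $\|z_u\|\le C\|v\|$. Each $z_uM_{uy}$ lies in $E^0$, so repeated splitting gives a silent flow with $\|d_{wu}\|\le C^{|w|+1}\|v\|$. By \eqref{eq:pos}, a multiple of the flow with uniform root and uniform actions is a $(Cm/\kappa)$-envelope. By Lemma~\ref{lem:noise}, for a sufficiently small fixed $\tau$, the kernels $P^\tau$ have $\N_y(1/2)=E^0$. They form an open set and are hyperbolic. They are not transparent because $\sum_u\dim\Z_{yu}=m(n-k)>\dim E^0$.

c) Suppose that $\|vP_u-v\|\le\eta\|v\|$ for all $v,u$, with $\eta\le1/2$. For a silent flow, set $D_t=\sum_{|w|=t}\|d_w\|$. Then $\sum_{|w|=t,u}\|d_{wu}\|\le2D_{t+1}$. Fix outputs $y_1,\dots,y_j$, sum the corresponding nodes over all actions, and replace each $P_u$ by the identity in turn. Silence gives
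\[
|d_\rt O_{y_1}\cdots O_{y_j}\one|\le2\eta(D_1+\dots+D_j).
\]
Polynomials of degree at most $n-1$ interpolate any function on the $n$ distinct rows of $O$. Thus, the vectors $O_{y_1}\cdots O_{y_j}\one$ with $0\le j<n$ span $\mathbb R^n$. Applying this at every node of depth $t$, we obtain
\[
D_t\le C\eta(D_{t+1}+\dots+D_{t+n-1}),
\]
where $C$ depends only on $O$. If $d$ has a $2$-envelope, then $\sup_t2^{-t}D_t$ is finite and at most $C\eta2^n$ times itself. For small $\eta$, it is zero. Hence $\N_y(2)=0$, and $\Z_{yu}=0$ because $P_u$ is invertible.
\end{proof}

\begin{remark}
In linear systems, unstable zero dynamics allow an undetectable input to cause a growing error \cite{pasqualetti}. Here, instability protects the platform. A difference between two humans that must grow in order to stay hidden eventually requires negative probabilities.
\end{remark}

\subsection{Deciding transparency}\label{sub:decide}

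We use two published results. The first-order theory of the real field is decidable \cite{tarski}. It is undecidable whether the set of all products of two given rational square matrices is bounded \cite{blondel}.

\begin{theorem}\label{thm:decide}
Consider systems with rational data satisfying Assumption~\ref{as:pos}.

a) There is an algorithm that halts on every hyperbolic system and, whenever it halts, correctly decides transparency and the solvability of \eqref{eq:phi}.

b) Transparency is undecidable in general, even with two actions and a deterministic sensor.
\end{theorem}

\begin{proof}
a) For $L\geq1$, consider two conditions on subspaces $\mathcal W_y\subseteq E_y$ and a number $A>0$.

(i) Every $v\in\mathcal W_y$ is the root of a silent flow of depth $L$ with a $1$-envelope rooted at $A\|v\|e_y$, such that $d_w\in\mathcal W_{y(w)}$ and $b_w\ge A\|d_w\|e_{y(w)}$ for $|w|=L$.

(ii) Any two $0$-close flows of depth $L$ satisfy $\|v_\rt\|\le\frac12\max_w\|v_w\|$, where $v_w$ is defined using $\mathcal W$ in place of $\N$.

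Under (i), concatenation and Lemma~\ref{lem:basic}a) give $\mathcal W_y\subseteq\N_y$. Under (ii), consider $b\pm d$ for a silent flow $d$ with a $1$-envelope $b$. Applying (ii) at every live node shows that the finite number $\sup_w\|v_w\|$ is at most half of itself. Hence $\N_y\subseteq\mathcal W_y$. Together, the conditions force $\mathcal W=\N$.

For a hyperbolic system and large $L$, the subspaces $\N_y$ satisfy (i) by Lemma~\ref{lem:basic}c) with $\theta=\lambda^{-2}$ and by \eqref{eq:interior}. They satisfy (ii) by Lemma~\ref{lem:stability}. For each $L$, both conditions are first-order statements about the orthogonal projections onto the $\mathcal W_y$. We increase $L$ until they are satisfiable. They then define $\N$, and both questions become first-order sentences.

b) Let $B_1,B_2$ be rational $j\times j$ matrices. Take a set $\mathcal Q$ of size $2j^2+2$ with uniform distribution $\nu$. By a rational isomorphism, identify the zero-sum vectors on $\mathcal Q$ with triples $(c,\xi,\zeta)$, where $c\in\mathbb R$ and $\xi,\zeta$ are $j\times j$ matrices. The actions are $u=\pm1$. An output is a triple $y=(i,l,s)$ consisting of a label $i\in\{0,1,2\}$, a matrix position $l$, and a sign $s$. There are $K=6j^2$ outputs. The state space is $\mathcal Q\times\mathcal Y$, and the sensor displays the second coordinate. Each $E_y$ is thus a copy of $\mathbb R^{\mathcal Q}$. Independently of the previous output, define $\nu M_{uy}=\nu/K$ and
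\[
(c,\xi,\zeta)M_{uy}=\frac1K\Big[\frac{s\,(\zeta-u\Lambda\xi)_l}{\Lambda^2}\,\nu+(0,\xi',0)\Big],
\]
where $\xi'=cI/\Lambda$ if $i=0$ and $\xi'=u\zeta B_i/\Lambda$ otherwise. For a large integer $\Lambda$, which can be found by search, all transition probabilities are positive. The terms with opposite signs $s$ cancel in the total mass. Hence each label has probability $1/3$ from every state under both actions.

Silence requires $\zeta=u\Lambda\xi$ in the part assigned to $u$. Therefore, a node $(0,\xi,0)$ must be split into $(uc,\xi/2,u\Lambda\xi/2)$, where only $c$ is free. Its children are
\[
\frac{(0,\,ucI/\Lambda,\,0)}{K}\ \ (i=0),\qquad\frac{(0,\,\xi B_i,\,0)}{2K}\ \ (i=1,2).
\]

Suppose that the products of $B_1,B_2$ are bounded. Start from the zero root, take $c=1$ there, and take $c=0$ afterward. Then $\|d_{wu}\|=O((2K)^{-|w|})$, so a multiple of the uniform flow is a $1$-envelope. The system is not transparent.

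Conversely, suppose that it is not transparent. By Lemma~\ref{lem:transparent}, some impulse has $c\ne0$ at its root. It then has a child $(0,c'I,0)$ with $c'\ne0$. Fix labels $i_1,\dots,i_t\in\{1,2\}$. The $(2K/3)^t$ descendants of that child with these labels all equal $(2K)^{-t}(0,c'B_{i_1}\cdots B_{i_t},0)$, whatever the later choices of $c$. The envelope gives them total mass at most $3^{-t}\|b_\rt\|$. Thus, $\|(0,c'B_{i_1}\cdots B_{i_t},0)\|\le\|b_\rt\|$, and the products are bounded.
\end{proof}

\section{Numerical Example}\label{sec:example}

We bracket the transition for a machine with three wear levels and a binary alarm, which sounds with probabilities $1/4$, $1/2$, and $3/4$. Let $z=(1,-2,1)$ and $v=(1,0,-1)$. The operator has actions $u\in\{-1,0,1\}$, with
\[
P_u=pI+\frac{1-p}{3}\one\one^{\top}+u\,\eta\,z^{\top}v .
\]
Here, $p\in(0,1)$ measures the persistence of wear, and $\eta\in(0,(1-p)/6)$ measures the operator's influence.

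The sensor annihilates only the multiples of $z$. Since $zP_u=pz+6u\eta v$ and $vP_u=pv$, a silent flow must have $d_{wu}=c_{wu}z_u$, where $z_u=z-(6u\eta/p)v$. The two children of $z_u$ are $p(z/2\pm v/4)$. A decomposition $z/2\pm v/4=\sum_uc_uz_u$ requires $\sum_uc_u=1/2$ and $c_1-c_{-1}=\mp p/(24\eta)$. The least possible value of $\sum_u|c_u|$ is therefore $\max\{1/2,\,p/(24\eta)\}$. Summing over both outputs, the least growth factor of $\sum_{|w|=t,u}|c_{wu}|$ is
\[
\rho=\max\Big\{p,\ \frac{p^2}{12\eta}\Big\}.
\]

If $\rho>1$, then $\N_y(\theta)=0$ for all $\theta<\rho$. The system is hyperbolic and transparent.

Suppose instead that $\rho<1-p/2-2\eta$. Use the minimal decomposition at every node, and let a nonnegative flow with positive root choose $u$ independently of the state, in proportion to $|c_{wu}|$. Each output has conditional probability at least $1/2-p/4-\eta$. Thus, each step multiplies $|c_{wu}|/\|b_{wu}\|$ by at most $\rho/(1-p/2-2\eta)<1$. By \eqref{eq:interior}, every zero-sum vector is the root of a decaying flow, so the system is hyperbolic. It is not transparent because $z_1+z_{-1}-2z_0=0$.

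For $p=0.1$, the machine is therefore transparent for $\eta\le8.3\times10^{-4}$ and not transparent for $8.8\times10^{-4}\le\eta<0.15$. In both ranges, the sensor has rank two, every $P_u$ is invertible, and nonzero silent flows with zero root exist at every depth. The two ranges differ in the growth rate of those flows.

\section{Concluding Remarks}\label{sec:conclusion}

We determined, for almost every finite system with unobserved discounted rewards, whether predicting actions and outputs suffices for advising a privately informed human. Either the linear guarantee of \cite{dave} survives up to a system-dependent constant, or finite-state humans defeat even an exact model. The deciding property is whether a difference between humans can be created and then concealed without exhausting the available probability. The constant in Theorem~\ref{thm:upper} comes from a compactness argument and is not explicit. Explicit constants, kernels with zero entries, and the corresponding threshold for a human restricted to a known private sensor remain open.

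\end{document}
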